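# Harmonic Sweeps: Reverse-Order Policy Updates That Do Not Depend on Turn Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

SeeUPO trains a multi-turn agent by updating its turns from last to first, correcting each update with the importance ratios of the later turns. The same text can be cut into one turn, several turns or single tokens. We ask which updates give the same new policy for every cut.

We classify these updates completely among local rules, that is, rules that see the current action probabilities and action values at one history. In reverse order, the only improving solution is the **harmonic rule** $\pi'\propto\pi/(c-Q^{\pi'})$, with one constant $c$ for all histories. In forward order it is reward-weighted regression. Every other order admits only the identity.

The answer is stable. For arbitrary turn-dependent rules under mild regularity, the worst-case log importance weight of a reverse sweep on deterministic tasks equals, up to absolute constants, the total distance of the rules from a slowly varying harmonic sequence.

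In every stochastic environment, the harmonic sweep satisfies the exact identity $J(\pi')-J(\pi)=\mathbb E_\pi[(w-1)^2(c-r)]$, where $w$ is the trajectory importance weight. The weight variances of a whole run therefore sum to at most $1/(c-1)$. After $K$ sweeps, the gap to any policy $\mu$ is at most $c\,\mathrm{KL}(P_\mu\|P_{\pi_0})/K$. Neither bound contains the horizon. All results concern exact tabular updates.

## 1 Introduction

Policy optimization for language models requires a choice of what counts as one action. PPO and GRPO use tokens (Schulman et al., 2017; Shao et al., 2024), and GSPO uses whole responses (Zheng et al., 2025). **SeeUPO** (Hu et al., 2026) uses turns. It treats them as agents in Heterogeneous-Agent Mirror Learning (HAML; Zhong et al., 2024) and updates them in reverse order. Each turn thus sees the value of the *already updated* continuation, estimated through a product of importance ratios.

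This design raises two concerns. The result may depend on the segmentation, an effect that Dong and Qin (2026) study for re-tokenization. Also, the variance of the product may grow exponentially with the number of turns. For this reason the later reverse-order method RTPO generates fresh continuations at every turn (Y. Li et al., 2026).

We ask: *is there a reverse-order update for which turn boundaries do not matter?* There is exactly one family, and it also removes the second concern.

Two related constructions are known. **Reward-weighted regression** has matching trajectory-level and state-level forms (Dayan and Hinton, 1997; Ghosh et al., 2020), but it uses the values of the old policy. **Soft backups** make log-ratios telescope (Nachum et al., 2017; Rafailov et al., 2024) and implement a global mirror step (M. Li and Tsuchiya, 2026). They pass back a regularized value, whereas SeeUPO passes back the expected reward, and their weights can have exponential variance in stochastic environments (Section 5). Invariance to the update order, a different property, is studied by Z. Li (2026). To our knowledge, the classification, its stable form and the trajectory-level identity below are new.

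**Contributions.**

- **Classification.** We find every pair of a local rule and an update order that is independent of turn boundaries. No continuity or variational form is assumed (Theorem 1).
- **Stability.** We determine the worst-case log weight of any reverse sweep of regular rules up to absolute constants. A fixed regular rule that is not harmonic can change the odds between two equally rewarded trajectories by $e^{\Omega(T)}$ in one sweep of $T$ turns (Theorem 2, Corollary 1).
- **Horizon-free guarantees.** For the harmonic sweep we prove an exact improvement identity, variance bounds and a convergence rate, at every step size and in every stochastic environment (Theorems 3 and 4).

**Organization.** Section 2 defines the setting. Section 3 presents the classification and its stable form. Section 4 develops the algorithm, Section 5 gives exact examples, and Section 6 concludes. Formal statements and proofs are in Appendices A–D.

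## 2 Preliminaries

### 2.1 Multi-Turn Tasks

A *$T$-turn task* is a finite tree rooted at a prompt $s_1$. At history $s_t$ the agent picks an action $a_t$, and the environment draws the next history $s_{t+1}$. The trajectory $\tau=s_{T+1}$ earns a reward $r(\tau)\in[0,1]$. Action sets may depend on the history, and a turn with a single action is a *no-op*. The task is *deterministic* if $(s_t,a_t)$ determines $s_{t+1}$, as in SeeUPO's theory.

Policies are tabular. They have full support, except for the comparator in Theorem 4. We write $P_\pi$ for the law of $\tau$, $V^\pi$ and $Q^\pi$ for the value functions, and $J(\pi)=V^\pi(s_1)$. For an update $\pi\to\pi'$, set

$$
\rho_t=\frac{\pi'(a_t\mid s_t)}{\pi(a_t\mid s_t)},\qquad w_t=\prod_{u=t}^T\rho_u,\qquad w=w_1,\qquad \chi^2(\pi'\|\pi)=\mathbb E_\pi[(w-1)^2].
$$

### 2.2 Local Rules and Sweeps

A *node* $(p,q)$ consists of a positive probability vector $p$ on a finite action set and values $q_a\in[0,1]$. A **local rule** $U$ maps each node to a positive probability vector $U(p,q)$, and commutes with relabeling of the actions.

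A **sweep** processes the turns once each, in a given order. At every history $s$ of the current turn, it replaces $\pi(\cdot\mid s)$ by $U(\pi(\cdot\mid s),Q(s,\cdot))$, where $Q$ belongs to the partly updated policy. In **reverse order**, $Q=Q^{\pi'}$. In **forward order**, $Q=Q^\pi$, so the sweep equals a simultaneous update.

This is the tabular form of SeeUPO's update (Hu et al., 2026, Equations 3–4) when the drift and the neighborhood separate over histories. Indeed, its advantage term for a candidate $\bar\pi$ at turn $t$ equals

$$
\mathbb E_{s_t\sim\pi}\sum_a\big(\bar\pi(a\mid s_t)-\pi(a\mid s_t)\big)\,Q^{\pi'}(s_t,a).
$$

### 2.3 Four Rules

For $\kappa>0$, let $g_\kappa(x)=\kappa x+1-x$ and $h_\kappa(x)=x+\kappa(1-x)$.

- The **clip rule**, with $0<\epsilon<1$, maximizes $\langle p',q\rangle$ subject to $|p'_a/p_a-1|\le\epsilon$. Equal values receive equal ratios. This is the clipped surrogate restricted to its clipping range.
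- The **KL rule**, with $\eta>0$, is $p'_a\propto p_ae^{\eta q_a}$.
- The **affine rule** is $F_\kappa(p,q)_a\propto p_a\,g_\kappa(q_a)$. This is reward-weighted regression with an offset.
- The **harmonic rule** is $H_\kappa(p,q)_a\propto p_a/h_\kappa(q_a)$.

On nodes with values in $\{0,1\}$, both $F_\kappa$ and $H_\kappa$ multiply the odds of success by $\kappa$. For $\kappa=1$, both are the identity.

## 3 Analysis

Table 1 summarizes the behavior of these rules on deterministic tasks.

**Table 1.** Dependence on turn boundaries and on the horizon.

| Rule | Order | Independent of boundaries | $\lvert\log w\rvert$ bounded uniformly in $T$ |
|---|---|---|---|
| Clip | Reverse | ✗ | ✗ |
| KL | Reverse | ✗ | ✗ |
| Affine | Forward | ✓ | ✓ |
| **Harmonic** | **Reverse** | ✓ | ✓ |
| Any rule except the identity | Neither forward nor reverse | ✗ | not studied |

### 3.1 Segmentation Invariance

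Call a rule and an order **segmentation-invariant** if, for every deterministic $T$-turn task and every policy, the sweep satisfies

$$
P_{\pi'}=U(P_\pi,r).
$$

The right side applies the same rule once, treating each whole trajectory as one action. For $T\ge2$, Theorem 1 (Appendix A) gives the complete list:

- In reverse order, the invariant rules are exactly the $H_\kappa$.
- In forward order, they are exactly the $F_\kappa$.
- In every other order, only the identity is invariant.

An apparently weaker requirement gives the same list: on binary-reward tasks, the sweep should preserve relative probabilities among the correct trajectories and among the incorrect ones. Every other sweep sometimes prefers one of two equally rewarded trajectories because of its position in the tree.

### 3.2 Stability

HAML allows a different drift at each turn, so we now consider a reverse sweep with rules $U_1,\dots,U_T$. Call a rule *regular* if $U(p,q)$ is continuous in $p$ for each $q$, and $|\log(U(p,q)_a/p_a)|$ is bounded over all nodes and actions. All four rules above are regular.

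In this subsection, tasks are deterministic and all rewards and values lie in $(0,1)$. Let

$$
d(U,U')=\sup_{p,q,a}\left|\log\frac{U(p,q)_a}{U'(p,q)_a}\right|.
$$

We compare three quantities.

- The **weight range** $\Lambda$ is the supremum of $|\log w(\tau)|$ over tasks, policies and trajectories.
- The **distortion** $\Gamma$ is the supremum of $\log w(\tau)-\log\tilde w(\tilde\tau)$ over two such choices with equal rewards.
- The **distance from harmonic** is, with $\kappa_0=1$,

$$
\Delta=\inf_{\kappa_1,\dots,\kappa_T>0}\ \sum_{t=1}^T\left[d(U_t,H_{\kappa_t})+\left|\log\frac{\kappa_t}{\kappa_{t-1}}\right|\right].
$$

Theorem 2 (Appendix B) shows that they are equivalent:

$$
\boxed{\ \Delta/12\ \le\ \Gamma\ \le\ 2\Lambda\ \le\ 4\Delta.\ }
$$

### 3.3 Summary: Bounded Weights Force the Harmonic Rule

Suppose a reverse sweep keeps all weights in $[1/W,W]$. Then the distances of its rules from the harmonic family *sum* to at most $24\log W$, however many turns there are. Shrinking the clipping range like $1/T$ achieves this by approaching the identity $H_1$. A sweep that keeps a step of constant size at every turn must be close to a nontrivial harmonic rule at all but a bounded number of turns.

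## 4 Method

### 4.1 Theoretical Framework: The Harmonic Sweep

**Policy Update.** Fix $\kappa>1$ and put $c=\kappa/(\kappa-1)>1$, so that $h_\kappa(x)=(\kappa-1)(c-x)$. By Lemma 1, the reverse sweep of $H_\kappa$ satisfies

$$
\frac{\pi'(a\mid s)}{\pi(a\mid s)}=\frac{c-V^{\pi'}(s)}{c-Q^{\pi'}(s,a)}.\tag{1}
$$

Thus $c-V^{\pi'}(s)$ is the harmonic mean of $c-Q^{\pi'}(s,\cdot)$ under $\pi$.

The shape $p_a/(c-q_a)$ is familiar from regularization by $\mathrm{KL}(p\|p')$ (Grill et al., 2020). There, the penalty coefficient is prescribed and $c$ is solved for at each state. Invariance requires the same $c$ at every history.

**Theoretical Guarantees.** The following statements hold in all tasks, including stochastic ones, where the product of the ratios (1) no longer telescopes.

**(1) Improvement equals weighted variance** (Theorem 3, Appendix C):

$$
J(\pi')-J(\pi)=\mathbb E_\pi\big[(w-1)^2(c-r)\big]\ \ge\ (c-1)\,\chi^2(\pi'\|\pi).
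$$

The closest result we know is Russo's (2026) identity between one-step improvement and $\chi^2$ divergence at a single state, for success conditioning. The identity here concerns the full return and the product of all $T$ ratios.

**(2) Convergence with bounded total variance** (Theorem 4, Appendix D). For every policy $\mu$,

$$
J(\mu)-J(\pi_K)\le\frac{c\,\mathrm{KL}(P_\mu\|P_{\pi_0})}{K},\qquad \sum_{k\ge0}\chi^2(\pi_{k+1}\|\pi_k)\le\frac1{c-1}.
$$

SeeUPO's convergence statement is asymptotic. The bound of Barua and Khodadadian (2026) for constant-step natural policy gradient contains an additive term $T/K$ once returns are scaled to $[0,1]$. Ours has no such term, which is a gain when $\mathrm{KL}(P_\mu\|P_{\pi_0})\ll T$. A greedy reverse sweep is optimal after one pass, but has no comparable bound on its weights.

### 4.2 A Critic-Free Form

Define $N_t=w_t\,(c-r)$. Up to sign, this is SeeUPO's corrected return, with the constant $c$ in place of the group mean.

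> **Algorithm 1: Harmonic Sweep**
>
> **Input:** a policy $\pi_0$, a constant $c>1$ and a number of sweeps $K$.
>
> For $k=0,\dots,K-1$, with all expectations under $\pi_k$:
>
> 1. Set $N_{T+1}=c-r(\tau)$.
> 2. For $t=T,\dots,1$:
>    - At each history $s_t$, choose $\pi_{k+1}(\cdot\mid s_t)$ to minimize $\log\mathbb E[\rho_tN_{t+1}\mid s_t]-\mathbb E[\log\rho_t\mid s_t]$.
>    - Set $N_t=\rho_tN_{t+1}$.
>
> **Output:** $\pi_K$.

Lemma 2 shows that Algorithm 1 computes (1). It also identifies a drift for this update in the sense of mirror learning (Kuba et al., 2022).

In a deterministic task, $N_{t+1}=c-Q^{\pi'}(s_t,a_t)$ on every rollout. A single old continuation therefore gives the exact value of an action under the new policy. This is an instance of zero-variance importance sampling, which Metelli et al. (2023) connect to policy improvement.

## 5 Exact Examples

We compute $\mathbb E_\pi[w^2]$ on three families of tasks. Episodes that end early are padded with no-ops.

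**Clip rule.** Let the policy choose $T$ uniform bits, and let the reward be the fraction of ones. Every ratio in the reverse sweep is $1\pm\epsilon$, so $\mathbb E_\pi[w^2]=(1+\epsilon)^2/2+(1-\epsilon)^2/2$ for one turn, and $(1+\epsilon^2)^T$ for $T$ turns.

**KL rule.** Let $e^\eta=81$. At each turn the agent stops with reward $0$, continues, or stops with reward $1$, with probabilities $(0.81,0.18,0.01)$. Continuing through all turns pays $1/2$. By backward induction, the updated probabilities are $(\frac14,\frac12,\frac14)$ and the updated value is $1/2$ at each turn. The trajectory that always continues contributes $(0.25/0.18)^T=(25/18)^T$.

**Soft backup.** This update is $\pi'=\pi e^{\eta(\tilde Q-\tilde V)}$, where $\tilde V=\eta^{-1}\log\mathbb E_\pi e^{\eta\tilde Q}$ and $\tilde Q$ is the expected next $\tilde V$. Again let $e^\eta=81$.

At each turn the agent quits with probability $3/4$, for reward $0$. Otherwise the environment ends the episode with reward $1$ with probability $1/3$, and continues with probability $2/3$. Surviving all turns pays $1/4$. By induction, $\tilde V=1/4$ and not quitting has $\tilde Q=1/2$, so its ratio is $3$. The surviving trajectory contributes $6^{-T}9^T=(3/2)^T$.

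**Table 2.** Three updates that each multiply the odds of success by $81$ on a one-turn binary-reward task.

| Update | $\mathbb E_\pi[w^2]$ over $T$ turns |
|---|---|
| KL rule, reverse order | at least $(25/18)^T$ on a deterministic task |
| Soft backup | at least $(3/2)^T$ on a stochastic task |
| **Harmonic sweep** | **at most $21$ on every task** (Theorem 3) |

The table compares second moments only. The three updates need not gain the same return in one sweep.

## 6 Conclusions

Independence from turn boundaries determines a local reverse-order update up to its step size. Bounded importance weights force the same update, with a quantitative error. The resulting sweep has an exact improvement identity and horizon-free bounds on variance and convergence.

**Limitations and Future Work.** We do not treat finite samples or shared parameters, and we report no training experiments. The logarithm in Algorithm 1 is taken at each history, so a sampled version would need branched rollouts or a learned normalizer. The classification excludes updates that use more than $(p,q)$, such as soft backups and the clipped loss outside its clipping range. Finally, Theorem 2 concerns extreme weights. Characterizing the rules whose weights merely have bounded variance remains open.

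## A Classification of Invariant Sweeps

This appendix proves the classification. It is related to the classical characterizations of associative means (Hardy et al., 1934) and of means with weight functions (Aczél and Daróczy, 1963). The proof uses neither.

**Lemma 1 (Ratio Form).** *If $p'=H_\kappa(p,q)$, then $p'_a/p_a=h_\kappa(\langle p',q\rangle)/h_\kappa(q_a)$. If $p'=F_\kappa(p,q)$, then $p'_a/p_a=g_\kappa(q_a)/g_\kappa(\langle p,q\rangle)$.*

*Proof.* In the first case $p'_ah_\kappa(q_a)=Zp_a$ for a constant $Z$. Summing over $a$ gives $Z=h_\kappa(\langle p',q\rangle)$, because $h_\kappa$ is affine. In the second case the normalizer is $\sum_ap_ag_\kappa(q_a)=g_\kappa(\langle p,q\rangle)$. ∎

**Theorem 1 (Invariant Sweeps).** *Fix $T\ge2$, an update order and a local rule $U$. The following are equivalent.*

- *(a) The rule and the order are segmentation-invariant.*
- *(b) For every deterministic $T$-turn task with rewards in $\{0,1\}$ and every policy, equally rewarded trajectories receive equal weights.*
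- *(c) The order is reverse and $U=H_\kappa$ for some $\kappa>0$; or the order is forward and $U=F_\kappa$ for some $\kappa>0$; or $U$ is the identity.*

*Proof.* In the tasks constructed below, all turns not mentioned are no-ops.

**Step 1 ((c) Implies (a)).** In a deterministic task, $Q(s_t,a_t)=V(s_{t+1})$, so the ratios of Lemma 1 telescope. The reverse harmonic sweep gives $w=h_\kappa(J(\pi'))/h_\kappa(r)$. The forward affine sweep gives $w=g_\kappa(r)/g_\kappa(J(\pi))$. Hence $P_{\pi'}$ is $H_\kappa(P_\pi,r)$ or $F_\kappa(P_\pi,r)$, respectively. The identity is trivially invariant.

**Step 2 ((a) Implies (b)).** We first show that $U$ fixes every node whose values all equal some $x$. Let $u(z)$ be the first coordinate of $U((z,1-z),(x,x))$.

Given such a node and a nonempty proper subset $S$ of its actions, build a task in which turn 1 chooses $S$ or its complement and turn 2 chooses the action. By (a), $U$ gives $S$ the probability $u(p(S))$. Three-action nodes then give $u(y+z)=u(y)+u(z)$ for $y+z<1$, so $u$ is increasing. Uniform nodes give $u(k/n)=k/n$, by relabeling symmetry. Therefore $u(z)=z$, and constant nodes are fixed.

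Now take any node $(p,q)$. Let turn 1 choose the value and turn 2 choose an action with that value. The sweep does not change turn 2. By (a), actions with equal values thus have equal ratios $U(p,q)_a/p_a$. Applying this to the node $(P_\pi,r)$ and using (a) again gives (b).

**Step 3 (Under (b), Binary Nodes Share One Odds Factor).** Assume (b) and fix turns $i<j$. For $0<y<1$, let $B_y$ be the two-action node that pays $1$ with probability $y$ and $0$ otherwise. Let $B_0$ and $B_1$ be no-ops paying $0$ and $1$. Let $\kappa$ be the factor by which $U$ multiplies the odds of success in $B_{1/2}$.

Take any node with values in $\{0,1\}$. Place it and $B_{1/2}$ at turn $j$, below the two actions of a node at turn $i$. By (b), all successes have one weight $w^+$ and all failures have one weight $w^-$. The leaves of $B_{1/2}$ show that $w^+=\kappa w^-$.

The ratio at turn $i$ is common to all leaves of the given node. Hence $U(p,q)_a\propto p_ag_\kappa(q_a)$ on that node. So $U$ agrees with both $F_\kappa$ and $H_\kappa$ on all nodes with values in $\{0,1\}$.

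**Step 4 (Binary Nodes Determine the Rule).** Let $(p,q)$ have at least one value in $(0,1)$. Place the distribution $p$ at turn $i$. Below action $a$, place $B_{y_a}$ at turn $j$, where

$$
y_a=\begin{cases}q_a&\text{if turn } i \text{ is updated before turn } j,\\ q_a/h_\kappa(q_a)&\text{otherwise.}\end{cases}
$$

In the second case $g_\kappa(y_a)=\kappa/h_\kappa(q_a)$, so the updated value of $B_{y_a}$ is $\kappa y_a/g_\kappa(y_a)=q_a$. In both cases, then, the sweep applies $U$ to $(p,q)$ at turn $i$.

Some $B_{y_a}$ has both outcomes, so the two weights of this task again satisfy $w^+=\kappa w^-$. Adding the new probabilities of the leaves below $a$ gives

$$
U(p,q)_a=p_a\big(y_aw^++(1-y_a)w^-\big)=w^-p_a\,g_\kappa(y_a).
$$

Thus $U=F_\kappa$ if $i$ is updated before $j$, and $U=H_\kappa$ otherwise.

**Step 5 (Other Orders).** An order that is neither forward nor reverse contains pairs of both kinds, so $F_\kappa=H_\kappa$. On a node with values $(\frac12,0)$, these rules multiply the odds by $(\kappa+1)/2$ and $2\kappa/(\kappa+1)$. Equality forces $\kappa=1$. Hence (b) implies (c). ∎

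**Discussion.** Generating the tokens of one response is deterministic even when the environment is not. Applying Step 1 inside each response, from the last turn to the first, shows that token-level and turn-level harmonic sweeps also agree in stochastic tasks.

## B Stability of the Classification

We use the definitions of Section 3.2. The lower bound builds a potential from extremal path sums, an idea familiar from the theory of bounded cocycles (Gottschalk and Hedlund, 1955). We then show that this potential must be nearly affine.

**Theorem 2 (Weight Range and Distance from Harmonic).** *For every $T\ge1$ and all regular rules $U_1,\dots,U_T$, the reverse sweep satisfies $\Delta/12\le\Gamma\le2\Lambda\le4\Delta$.*

*Proof.* The inequality $\Gamma\le2\Lambda$ is immediate. For positive numbers, write $x\approx_\xi y$ if $|\log(x/y)|\le\xi$. This relation is preserved under termwise sums.

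**Step 1 (Trajectories as Chains).** A *$t$-link* is a triple $(v,x,\omega)$ for which some node $(p,q)$ and action $a$ satisfy

$$
v=\langle U_t(p,q),q\rangle,\qquad x=q_a,\qquad \omega=\log\frac{U_t(p,q)_a}{p_a}.
$$

A *chain* of length $t$ is a sequence $(v_{u-1},v_u,\omega_u)$, $u=1,\dots,t$, whose $u$-th term is a $u$-link. It ends at $v_t$ and has total $\sum_u\omega_u$.

Every trajectory gives a chain of length $T$, with $v_u=V^{\pi'}(s_{u+1})$. This chain ends at $r(\tau)$ and has total $\log w(\tau)$.

Conversely, every chain of length $T$ arises in this way. Place the witnessing nodes along one path, joined by their chosen actions, and give the path reward $v_T$. Let every other action $b$ lead through no-ops to the reward $q_b$. By backward induction, the reverse sweep meets exactly the witnessing node at each turn of the path.

**Step 2 (Upper Bound).** Fix $\kappa_1,\dots,\kappa_T$. Put $d_t=d(U_t,H_{\kappa_t})$ and $\phi_t=\log h_{\kappa_t}$, so that $\phi_0=0$.

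For $p'=U_t(p,q)$ there is a constant $Z$ with $p'_ah_{\kappa_t}(q_a)\approx_{d_t}Zp_a$ for all $a$. Summing gives $h_{\kappa_t}(\langle p',q\rangle)\approx_{d_t}Z$. Along any chain, therefore,

$$
|\omega_t-\phi_t(v_{t-1})+\phi_t(v_t)|\le2d_t.
$$

Let $\psi_t=\phi_t-\phi_{t-1}$. Summation by parts gives

$$
\sum_{t=1}^T\big[\phi_t(v_{t-1})-\phi_t(v_t)\big]=\sum_{t=1}^T\big[\psi_t(v_{t-1})-\psi_t(v_T)\big].
$$

The function $\psi_t$ is the logarithm of a ratio of positive affine functions, so it is monotone. Its values at $0$ and $1$ are $\log(\kappa_t/\kappa_{t-1})$ and $0$. Hence

$$
|\log w|\le\sum_t\big(2d_t+|\log(\kappa_t/\kappa_{t-1})|\big),
$$

and $\Lambda\le2\Delta$ follows.

**Step 3 (All Values Are Linked).** Let $x,y,z\in(0,1)$. Some two-action node with values $(x,y)$ is mapped by $U_t$ to $(1-z,z)$. Indeed, bounded ratios force the second updated probability to tend to $0$ or $1$ when the old one does, and it varies continuously in between.

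Given $v\ne x$ in $(0,1)$, choose $y$ so that $v$ lies strictly between $x$ and $y$, and choose $z$ with $v=(1-z)x+zy$. This gives a $t$-link from $v$ to $x$. A no-op gives the link $(x,x,0)$. Thus every ordered pair of values is linked at every turn.

**Step 4 (An Approximate Potential).** Let $\alpha_t(x)$ and $\beta_t(x)$ be the supremum and infimum of the totals of chains of length $t$ ending at $x$, with $\alpha_0=\beta_0=0$. These functions are bounded, by regularity. Put

$$
S_t=\alpha_t-\beta_t,\qquad G_t=\sup_xS_t(x),\qquad G_{-1}=0.
$$

Step 1 gives $G_T=\Gamma$.

A $t$-link $(v,x,\omega)$ extends every chain of length $t-1$ ending at $v$. Hence both

$$
X=\alpha_t(x)-\alpha_{t-1}(v)-\omega\qquad\text{and}\qquad Y=\beta_{t-1}(v)+\omega-\beta_t(x)
$$

are nonnegative, and $X+Y=S_t(x)-S_{t-1}(v)$.

By Step 3, this implies $\inf S_t\ge G_{t-1}$ for $t\ge1$. The same inequality holds for $t=0$. In particular, $G_t$ is nondecreasing, and every $t$-link satisfies

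$$
X+Y\le G_t-G_{t-2}=:2\xi_t.
$$

These errors telescope:

$$
\sum_{t=1}^T\xi_t=\frac{G_T+G_{T-1}}2\le\Gamma.\tag{2}
$$

Set $f_t=\exp(-(\alpha_t+\beta_t)/2)$. Then $\log(f_{t-1}(v)/f_t(x))-\omega=(X-Y)/2$, which has absolute value at most $\xi_t$. So for every node, with $p'=U_t(p,q)$ and $v=\langle p',q\rangle$,

$$
p'_a\,f_t(q_a)\approx_{\xi_t}p_a\,f_{t-1}(v)\qquad\text{for all }a.\tag{3}
$$

**Step 5 (The Potential Is Nearly Affine).** Sum (3) over the actions of the two-action nodes in Step 3. For all $x,y,z\in(0,1)$, this gives

$$
(1-z)f_t(x)+zf_t(y)\approx_{\xi_t}f_{t-1}\big((1-z)x+zy\big).\tag{4}
$$

Taking $x=y$ shows that $f_t\approx_{\xi_t}f_{t-1}$.

Since $\log f_t$ is bounded, there are sequences $x_n\to0$ and $y_n\to1$ along which $f_t$ tends to finite positive limits $L_0$ and $L_1$. Define

$$
\kappa_t=L_0/L_1,\qquad \ell_t(v)=(1-v)L_0+vL_1=L_1h_{\kappa_t}(v).
$$

For fixed $v$ and large $n$, apply (4) with $x_n$, $y_n$ and $z=(v-x_n)/(y_n-x_n)$. Letting $n\to\infty$ gives

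$$
\ell_t\approx_{\xi_t}f_{t-1},\qquad\text{and hence}\qquad \ell_t\approx_{2\xi_t}f_t.\tag{5}
$$

**Step 6 (Lower Bound).** By (3) and (5), $p'_a\approx_{3\xi_t}f_{t-1}(v)\,p_a/\ell_t(q_a)$. Normalizing the right side costs at most another $3\xi_t$. Therefore $d(U_t,H_{\kappa_t})\le6\xi_t$.

Put $\ell_0=f_0=1$ and $\xi_0=0$. By (5), $\ell_t\approx_{\xi_t+2\xi_{t-1}}\ell_{t-1}$. Letting $v\to0$ and $v\to1$ gives

$$
|\log(\kappa_t/\kappa_{t-1})|\le2\xi_t+4\xi_{t-1}.
$$

Summing both bounds and using (2) yields $\Delta\le12\sum_t\xi_t\le12\Gamma$. ∎

**Corollary 1 (Dichotomy for a Fixed Rule).** *Let one regular rule $U$ be used at every turn of a reverse sweep, and let $\delta=\inf_\kappa d(U,H_\kappa)$.*

1. *If $\delta=0$, then $U$ equals some $H_\kappa$ on values in $(0,1)$, and $\Lambda\le|\log\kappa|$ for every $T$.*
2. *If $\delta>0$, then for every $T\ge2$ there are a deterministic task and a policy for which one sweep changes the odds between two equally rewarded trajectories by a factor of at least $e^{\delta T/12-C}$. The constant $C$ depends only on $U$.*

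*Proof.* The ratio $H_\kappa(p,q)_a/H_{\kappa'}(p,q)_a$ equals $(h_{\kappa'}/h_\kappa)(q_a)$ divided by the mean of this quantity under $H_{\kappa'}(p,q)$. The function $h_{\kappa'}/h_\kappa$ is monotone, with end values $\kappa'/\kappa$ and $1$. Hence $d(H_\kappa,H_{\kappa'})=|\log(\kappa/\kappa')|$, with the supremum approached by two-action nodes concentrated near one end.

The harmonic family is therefore complete under $d$, so $\delta=0$ implies $U=H_\kappa$. The bound on $\Lambda$ follows from $w=h_\kappa(J(\pi'))/h_\kappa(r)$.

If $\delta>0$, Theorem 2 for $T-1$ turns gives $\Gamma\ge\delta(T-1)/12$. Choose two tasks, with policies and trajectories, that attain $\Gamma$ to within $1$. Attach them below a new first turn. By regularity, that turn changes each log weight by a bounded amount. ∎

## C The Improvement Identity

From here on, tasks may be stochastic, $\kappa>1$ and $c=\kappa/(\kappa-1)$.

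**Theorem 3 (Improvement and Variance).** *Let $\pi'$ be the harmonic sweep of $\pi$. At every history $s_t$:*

1. *(**Identity**) $V^{\pi'}(s_t)-V^\pi(s_t)=\mathbb E_\pi[(w_t-1)^2(c-r)\mid s_t]$.*
2. *(**Second moment**) $\mathbb E_\pi[w_t^2\mid s_t]\le(\kappa+3)/4$.*
3. *(**Corrected return**) Given $(s_t,a_t)$, the variable $N_{t+1}$ has mean $c-Q'$ and variance at most $Q'(c-Q')$ under $\pi$, where $Q'=Q^{\pi'}(s_t,a_t)$. In a deterministic task its variance is zero.*

*Proof.* **Step 1 (A Conserved Quantity).** A change of measure gives

$$
\mathbb E_\pi[w_t(c-r)\mid s_t]=c-V^{\pi'}(s_t).\tag{6}
$$

We claim that squaring the weight gives the same answer:

$$
\mathbb E_\pi[w_t^2(c-r)\mid s_t]=c-V^{\pi'}(s_t).\tag{7}
$$

This is clear for $t=T+1$. Suppose it holds at $t+1$. Averaging over the environment, the left side of (7) becomes $\mathbb E_\pi[\rho_t^2(c-Q^{\pi'}(s_t,a_t))\mid s_t]$. By (1), this equals

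$$
\big(c-V^{\pi'}(s_t)\big)\,\mathbb E_\pi[\rho_t\mid s_t]=c-V^{\pi'}(s_t).
$$

**Step 2 (Identity).** Expand $(w_t-1)^2$ and apply (6) and (7). The right side of part 1 becomes

$$
(c-V^{\pi'})-2(c-V^{\pi'})+(c-V^\pi)=V^{\pi'}-V^\pi.
$$

**Step 3 (Second Moment).** Subtract (6) from (7), and write $c-r=(c-1)+(1-r)$. Since $\mathbb E_\pi[w_t\mid s_t]=1$,

$$
(c-1)\big(\mathbb E_\pi[w_t^2\mid s_t]-1\big)=\mathbb E_\pi[(w_t-w_t^2)(1-r)\mid s_t]\le\tfrac14.
$$

Part 2 follows from $1/(c-1)=\kappa-1$.

**Step 4 (Corrected Return).** The mean follows from (6) at $t+1$. Since $0<c-r\le c$, equation (7) gives $\mathbb E_\pi[N_{t+1}^2\mid s_t,a_t]\le c(c-Q')$. Subtracting $(c-Q')^2$ gives the variance bound. In a deterministic task, (1) telescopes to $w_{t+1}=(c-Q')/(c-r)$, so $N_{t+1}=c-Q'$. ∎

**Lemma 2 (Variational Form).** *Algorithm 1 computes the harmonic sweep. Moreover, $H_\kappa(p,q)$ is the unique maximizer of $\langle p',q\rangle-\mathfrak D(p')$, where*

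$$
\mathfrak D(p')=\big(c-\langle p',q\rangle\big)\big(e^{\mathrm{KL}(p\|p')}-1\big).
$$

*This drift is nonnegative, and it vanishes at $p'=p$ together with its derivatives along the simplex.*

*Proof.* Fix a history. Let $p$ be its old action distribution, $q$ its action values under the updated continuation, and $\rho_a=p'_a/p_a$. By a change of measure, the loss in Algorithm 1 is

$$
\mathcal L(p')=\log\sum_ap_a\rho_a(c-q_a)-\sum_ap_a\log\rho_a.
$$

Jensen's inequality gives $\mathcal L(p')\ge\sum_ap_a\log(c-q_a)$. Equality holds exactly when $\rho_a(c-q_a)$ is constant in $a$, that is, when $p'=H_\kappa(p,q)$.

The second claim follows from $\langle p',q\rangle-\mathfrak D(p')=c-e^{\mathcal L(p')}$. The properties of $\mathfrak D$ follow from those of $\mathrm{KL}(p\|\cdot)$. ∎

## D Convergence of the Harmonic Sweep

We use the standard reduction to regret at each history (Even-Dar et al., 2009). Here the effective step size $1/(c-V)$ depends on the history, and Theorem 3 shows that it never decreases.

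**Theorem 4 (Horizon-Free Convergence).** *Let $\pi_0,\pi_1,\dots$ be successive harmonic sweeps in any task.*

1. *(**Monotonicity and total variance**) $J(\pi_k)$ is nondecreasing, and $\sum_{k\ge0}\chi^2(\pi_{k+1}\|\pi_k)\le(1-J(\pi_0))/(c-1)$.*
2. *(**Rate**) For every policy $\mu$ and every $K\ge1$, $\ J(\mu)-J(\pi_K)\le c\,\mathrm{KL}(P_\mu\|P_{\pi_0})/K$.*
3. *(**Sharpness**) The factor $c$ in part 2 cannot be reduced for this algorithm.*

*Proof.* **Step 1 (Monotonicity and Total Variance).** Theorem 3 gives $J(\pi_{k+1})-J(\pi_k)\ge(c-1)\chi^2(\pi_{k+1}\|\pi_k)$. Summing over $k$ proves part 1.

**Step 2 (Regret at One History).** Fix a history $s$, and put

$$
b_k=c-V^{\pi_k}(s),\qquad A_k(s,a)=Q^{\pi_k}(s,a)-V^{\pi_k}(s),\qquad D_k=\mathrm{KL}\big(\mu(\cdot\mid s)\,\|\,\pi_k(\cdot\mid s)\big).
$$

By (1) and the inequality $1-x\le-\log x$,

$$
A_k(s,a)=b_k\left(1-\frac{\pi_{k-1}(a\mid s)}{\pi_k(a\mid s)}\right)\le b_k\log\frac{\pi_k(a\mid s)}{\pi_{k-1}(a\mid s)}.
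$$

Averaging over $\mu(\cdot\mid s)$ bounds $\mathbb E_{a\sim\mu}A_k(s,a)$ by $b_k(D_{k-1}-D_k)$. The numbers $b_k$ lie in $(0,c]$, and they are nonincreasing by Theorem 3. Hence

$$
\sum_{k=1}^K\mathbb E_{a\sim\mu}A_k(s,a)\le b_1D_0+\sum_{k=1}^{K-1}(b_{k+1}-b_k)D_k-b_KD_K\le cD_0.
$$

**Step 3 (Summing over Histories).** The performance difference lemma (Kakade and Langford, 2002) states that $J(\mu)-J(\pi_k)=\mathbb E_\mu\sum_tA_k(s_t,a_t)$. Step 2 and the chain rule for KL divergence give

$$
\sum_{k=1}^K\big(J(\mu)-J(\pi_k)\big)\le c\,\mathrm{KL}(P_\mu\|P_{\pi_0}).
$$

By Step 1, the last summand is the smallest. This proves part 2.

**Step 4 (Sharpness).** Fix $\zeta\in(0,1)$ and a large integer $n$, and let $K=n^2$. Take one turn with rewards $r_1=(1-\zeta)c/n$ and $r_2=0$. Let $\pi_0$ give the first action probability $e^{-n}$, and let $\mu$ always choose it. Then $\mathrm{KL}(P_\mu\|P_{\pi_0})=n$.

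After $K$ sweeps, the log odds of the first action are

$$
-n+o(1)+K\log\frac{c}{c-r_1}=-\zeta n+O(1).
$$

Its probability thus tends to $0$, and

$$
J(\mu)-J(\pi_K)=(1-o(1))\,r_1=(1-\zeta-o(1))\,\frac{cn}{K}.
$$

Since $\zeta$ is arbitrary, part 3 follows. ∎
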